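# Non parametric separation of the jump sources of a diffusion: how many moments are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a scalar diffusion whose jumps come from $r\ge 2$ independent Lévy processes, each with its own unknown Lévy measure and its own positive Lipschitz coefficient $\xi_j$. With one source, the fourth infinitesimal moment gives the shape of the coefficient. We determine how many absolute moments, of real orders, are needed with $r$ sources. We assume that the Lévy measures have all moments, that the ratios $\xi_i/\xi_j$ are nowhere constant on some interval, and that at each state the $r$ measures of absolute jump sizes are linearly independent.

For each such model, almost every choice of $r+1$ orders identifies the coefficients up to labels and scales, and for some models no choice of $r$ orders does. If the same orders must serve for all models, exactly $2r-1$ are needed to determine the shapes locally.

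For a stationary, exponentially β-mixing process with density bounded above and below on the estimation interval, sampled $n$ times with step Δ, and given an a priori bound on the parameters, we obtain from $r+1$ moments a consistent estimator of $r$ and adaptive estimators of the $\xi_j$. For α-Hölder coefficients, $\alpha\geq1$, their squared risk is at most of order $(n\Delta)^{-2\alpha/(2\alpha+1)}+\Delta$, the bound known for one source.

**Keywords:** jump diffusions, infinitesimal moments, identifiability, nonparametric estimation.

**Subject classification:** 62G05, 62M05.

## 1 Introduction

Let $X$ solve

$$dX_t=b(X_t)dt+\sigma(X_t)dW_t+\sum_{j=1}^r\xi_j(X_{t^-})\,dL^j_t, \tag{1}$$

where $W$ is a Brownian motion and $L^1,\dots,L^r$ are centred pure jump Lévy processes with Lévy measures $\nu_1,\dots,\nu_r$. These processes and $X_0$ are independent. The coefficients, the Lévy measures and $r$ are unknown. The data are $X_0,X_\Delta,\dots,X_{n\Delta}$, with $\Delta\to0$ and $T=n\Delta\to\infty$. We want to recover each $\xi_j$ on a compact interval $A$, although nothing tells us which source caused which jump.

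For Brownian sources this would be hopeless, since $\sigma_1dW^1+\sigma_2dW^2$ acts as one source with coefficient $(\sigma_1^2+\sigma_2^2)^{1/2}$. Jump sources, in contrast, leave a different trace in each infinitesimal moment.

The case $r=1$ is well studied. Bandi and Nguyen (2003) and Johannes (2004) estimate infinitesimal moments by kernels. Mancini and Renò (2011), Schmisser (2019) and Park and Wang (2021) isolate the jumps by thresholding. Our starting point is Schmisser (preprint), where the fourth moment $\xi^4\int z^4\nu(dz)$ is estimated adaptively. One moment is enough there, because the unknown Lévy measure enters only through a constant factor.

With several sources we have, for every real $k\ge4$,

$$\frac{|X_{(i+1)\Delta}-X_{i\Delta}|^k}{\Delta}=M_k(X_{i\Delta})+\text{centred term}+\text{small term},$$

where

$$M_k(x)=\sum_{j=1}^rI_{k,j}\,\xi_j^k(x),\qquad I_{k,j}=\int|z|^k\nu_j(dz). \tag{2}$$

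Each order $k$ gives one functional equation, but also $r$ new unknown constants. It is therefore not obvious that finitely many orders suffice. Under the assumptions of Section 2 we prove the following.

- For a given model, almost every set of $r+1$ orders identifies the coefficients. The number $r+1$ cannot be lowered (Theorem 4).
- Almost every set of $2r-1$ orders determines the shapes locally in all models at once. No set of $2r-2$ orders does (Theorem 3).
- Whenever the orders are separating and regular in the sense of Section 3.1, the inversion of (2) is Lipschitz in $L^2(A)$. The coefficients are then estimated as accurately, up to a constant, as the moments (Theorem 7).

The main tool is a statement on equations of Fermat type: for generic real exponents, $d$ such equations in $d$ unknowns have no curve of solutions along which all the unknowns vary, *whatever their coefficients* (Proposition 10). We prove it for a dense set of rational exponents by a trace computation, and extend it by o-minimality.

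Section 2 gives the assumptions and Section 3 the results, followed by a comparison with earlier work. Examples are in Section 4 and proofs in Section 5.

**Notation.** Intervals have positive length. A function is *nowhere constant* on an interval if it is constant on no subinterval. We write $\|\cdot\|$ for the norm of $L^2(A)$, also for vector-valued functions, and $\lesssim$ for an inequality up to a factor independent of $n$, Δ and the dimension of the approximation space. We take $r\ge2$, $\Delta\le1$, $n$ even and $T$ large.

## 2 Model and assumptions

**Assumption A1.**

a. The functions $b,\sigma,\xi_1,\dots,\xi_r$ are Lipschitz.

b. The $\xi_j$ are bounded above and below by positive constants.

c. $0<I_{k,j}<\infty$ for all $j$ and all $k\ge2$.

d. $\int_A\ln\xi_j=0$ for all $j$.

Item d only fixes the scales. It can always be enforced by replacing $(\xi_j,L^j)$ with $(\lambda\xi_j,L^j/\lambda)$.

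**Assumption A2.** The process $X$ is stationary and exponentially β-mixing. On $A$, its marginal law has a density π with $0<\pi_0\le\pi\le\pi_1$.

Criteria for exponential mixing are given by Masuda (2007). Assumption A2 is used only for estimation.

Let $\mu_{j,x}$ be the image of $\nu_j$ under $z\mapsto\xi_j(x)|z|$. It describes the absolute sizes of the jumps caused by source $j$ at state $x$.

**Assumption A3.**

a. There is an interval $A_0\subset A$ on which every ratio $\xi_i/\xi_j$, $i\ne j$, is nowhere constant.

b. For every $x\in A$, the measures $\mu_{1,x},\dots,\mu_{r,x}$ are linearly independent.

Some condition like a is necessary, since two sources with proportional coefficients merge into one. For $\mathscr C^1$ coefficients, it holds if the logarithmic derivatives are distinct at one point. Item b prevents two sources from exchanging their labels (see Section 4).

The next lemma shows that the functions $M_k$ are accessible from the increments.

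**Lemma 1.** *Under A1, for every real $k\ge4$ and uniformly in $x\in A$,*

$$\big|\mathbb E_x|X_\Delta-x|^k-\Delta M_k(x)\big|\lesssim\Delta^{3/2}.$$

## 3 Estimation of the jump coefficients

### 3.1 Sets of orders

A *set of orders* is a finite set $\mathscr K\subset[4,\infty)$. "Almost every set of $p$ orders" refers to Lebesgue measure on $[4,\infty)^p$.

A *decomposition* consists of $s\le r$ continuous positive functions $\eta_l$ on $A$, and constants $c_{k,l}>0$, such that

$$M_k=\sum_{l=1}^sc_{k,l}\,\eta_l^k\quad\text{on }A,\ \text{for all }k\in\mathscr K.$$

Any model with at most $r$ sources and the same moments provides a decomposition. It need not satisfy A3.

**Definition (Identification).** The set $\mathscr K$ *determines the shapes locally* if every decomposition has $s=r$, and every subinterval of $A_0$ contains an interval on which, after relabelling, all the ratios $\eta_j/\xi_j$ are constant.

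It *identifies the model* if every decomposition has $s=r$ and, after relabelling, $\eta_j=\lambda_j\xi_j$ on $A$ and $c_{k,j}=\lambda_j^{-k}I_{k,j}$ for some constants $\lambda_j$.

**Definition (Separating set).** The set $\mathscr K$ is *separating* if, for every interval $J\subset A_0$ and every index $i$, both of the following are impossible.

- **(S1)** There are continuous positive functions $\eta_1,\dots,\eta_r$ on $J$, with every $\eta_l/\xi_i$ nowhere constant, such that
$$\xi_i^k\in\operatorname{span}\{\xi_j^k\ (j\ne i),\ \eta_l^k\ (l\le r)\}\quad\text{on }J,\text{ for all }k\in\mathscr K.$$
- **(S2)** There are continuous functions $u_1,\dots,u_r$ on $J$, with $u_i$ nowhere constant, such that
$$u_i\xi_i^k\in\operatorname{span}\{\xi_j^k\ (j\le r),\ u_j\xi_j^k\ (j\ne i)\}\quad\text{on }J,\text{ for all }k\in\mathscr K.$$

Situation (S2) is the linearised form of (S1). Neither involves the Lévy measures. A set containing a separating set is separating.

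**Definition (Regular set).** The set $\mathscr K$ is *regular* if:

- **(R1)** for each $k\in\mathscr K$, the functions $\xi_1^k,\dots,\xi_r^k$ are linearly independent on every subinterval of $A_0$;
- **(R2)** for each $x\in A$, the matrix $G(x)=\big(kI_{k,j}\xi_j^k(x)\big)_{k\in\mathscr K,\,j\le r}$ has rank $r$.

These conditions concern the two easy halves of the problem. By (R1), the constants in (2) can be found when the functions are known. By (R2), equation (2) can be inverted locally when the constants are known.

**Proposition 2.** *Assume A1 and A3a.*

a. *A separating set determines the shapes locally.*

b. *A separating and regular set identifies the model.*

c. *A regular set of exactly $r$ orders does not identify the model. There is another model with $r$ sources, the same moments of these orders on $A$, and a coefficient proportional to none of the $\xi_j$.*

### 3.2 Number of moments

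We first look for orders that can be fixed once and for all.

**Theorem 3.**

a. *Outside a closed null set depending only on $r$, every set of $2r-1$ orders is separating for all the models satisfying A1 and A3a. Some sets of $2r-1$ even integers have this property.*

b. *Every set of at least $2r^2-3r+2$ orders has this property.*

c. *For every set $\mathscr K$ of at most $2r-2$ orders, there are two models with $r$ sources, satisfying A1 and A3, which have the same $M_k$ for all $k\in\mathscr K$, although the ratio of any coefficient of the first to any coefficient of the second is nowhere constant.*

Thus $2r-1$ is the least number of orders that determine the shapes locally in all models. The models in part c depend on $\mathscr K$. If the orders are drawn at random, about half as many are enough.

**Theorem 4.** *Fix a model satisfying A1 and A3.*

a. *For each $p\ge r+1$, almost every set of $p$ orders is separating and regular, and therefore identifies the model.*

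b. *Almost every set of $r$ orders is regular, and therefore fails to identify the model, once $A$ and $A_0$ are replaced by a suitable subinterval of $A_0$.*

Model 1 of Section 4 is a model that no set of $r$ orders identifies.

### 3.3 Stability

Fix $B>1$. Let $\Theta_s$ be the set of $\vartheta=(\phi,c)$ such that $\phi_1,\dots,\phi_s$ are $B$-Lipschitz functions on $A$ with zero integral, and $c\in[1/B,B]^{\mathscr K\times\{1,\dots,s\}}$. This set is compact for uniform convergence. Put

$$\Phi(\vartheta)=\Big(\sum_{j=1}^sc_{k,j}e^{k\phi_j}\Big)_{k\in\mathscr K}.$$

We assume that the true parameter $\vartheta_0=\big((\ln\xi_j),(I_{k,j})\big)$ belongs to $\Theta_r$. Then $\Phi(\vartheta_0)=M:=(M_k)_{k\in\mathscr K}$. On $\Theta_r$, set

$$\operatorname{dist}^2(\vartheta,\vartheta')=\min_\tau\sum_{j=1}^r\Big(\|\phi_j-\phi'_{\tau(j)}\|^2+\sum_{k\in\mathscr K}(c_{k,j}-c'_{k,\tau(j)})^2\Big),$$

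where τ runs over the permutations.

**Proposition 5.** *Assume A1 and A3a, and let $\mathscr K$ be separating and regular. There are a neighbourhood $\mathscr U$ of $\vartheta_0$ in $\Theta_r$ and a constant $C$ such that*

$$\operatorname{dist}(\vartheta,\vartheta')\le C\,\|\Phi(\vartheta)-\Phi(\vartheta')\|\qquad\text{for all }\vartheta\in\mathscr U,\ \vartheta'\in\Theta_r .$$

### 3.4 Adaptive estimator

Let $S_m$ be the space of piecewise polynomials of degree at most ρ on $2^m$ equal cells of $A$. Its dimension is $D_m=(\rho+1)2^m$, and $\Pi_m$ denotes the $L^2(A)$ projection onto it. Let $m_n$ be the largest $m$ with $2^m\le T^{1/3}$.

Split $\{0,\dots,n-1\}$ into its first half $\mathscr I_1$ and its second half $\mathscr I_2$. For $k\in\mathscr K$ and $p=1,2$, define the contrast

$$\gamma_{k,p}(t)=\frac2n\sum_{i\in\mathscr I_p}\Big(\frac{|X_{(i+1)\Delta}-X_{i\Delta}|^k}{\Delta}-t(X_{i\Delta})\Big)^2\mathbf 1_A(X_{i\Delta}).$$

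Let $\hat M_{k,m}$ be the minimiser of $\gamma_{k,1}$ on $S_m$ with smallest norm. Among $\hat M_{k,0},\dots,\hat M_{k,m_n}$, let $\hat M_k$ minimise $\gamma_{k,2}$. Put $\hat M=(\hat M_k)_{k\in\mathscr K}$ and

$$\mathscr R_n=\sum_{k\in\mathscr K}\min_{m\le m_n}\Big(\|M_k-\Pi_mM_k\|^2+\frac{D_m}{T}\Big)+\frac{\ln T}{T}+\Delta .$$

**Proposition 6.** *Under A1 and A2, there is an event $\Omega_n$ such that*

$$\mathbb P(\Omega_n^c)\lesssim1/T\qquad\text{and}\qquad\mathbb E\big(\|\hat M-M\|^2\mathbf 1_{\Omega_n}\big)\lesssim\mathscr R_n .$$

Let $\hat\vartheta_s$ be a measurable minimiser of $\|\Phi(\vartheta)-\hat M\|$ on $\Theta_s$. The estimated coefficients are the exponentials of its functional components. With $\delta_n=T^{-1/3}+\Delta^{1/2}$, we estimate the number of sources by

$$\hat r=\inf\{s\ge1:\ \|\Phi(\hat\vartheta_s)-\hat M\|^2\le\delta_n\}.$$

**Theorem 7.** *Assume A1–A3. Let $\mathscr K$ be separating and regular, as almost every set of $r+1$ orders is, and let $\vartheta_0\in\Theta_r$. Then, for $n$ large enough,*

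$$\mathbb E\operatorname{dist}^2(\hat\vartheta_r,\vartheta_0)\lesssim\mathscr R_n,\qquad\mathbb P(\hat r\ne r)\lesssim\delta_n .$$

*If the $\xi_j$ are α-Hölder on $A$ with $1\le\alpha\le\rho+1$, then $\mathscr R_n\lesssim(n\Delta)^{-2\alpha/(2\alpha+1)}+\Delta$.*

The procedure uses $B$, but not α. The constants depend on the model and on $\mathscr K$. We prove no lower bound on the risk, and we do not study the cost of the non-convex minimisation.

### 3.5 Comparison with earlier results

**One source.** The rate in Theorem 7 is the one obtained by Schmisser (preprint) for $r=1$. The least-squares step follows that paper and Comte et al. (2007), with standard hold-out selection in place of a penalty. This turns a remainder $1/T$ into $\ln T/T$. In exchange, we need neither sub-exponential jumps nor a polynomial relation between $n$ and Δ.

**Mixtures.** On the logarithmic scale, the jump kernel of (1) is a sum of $r$ measures shifted by the curves $\ln\xi_j$. The closest statistical problem is therefore the mixture of regressions, where non-parallel conditions like A3a are used by Kitamura and Laage (2018) and Aragam and Yang (2023). Kitamura and Laage identify the curves from limits of Laplace or Fourier transforms at infinity, under conditions on these transforms, and obtain a polynomial rate. In their language, $M_k(x)$ is one value of the Laplace transform. Theorems 3 and 4 give the exact number of values needed. I have not found this question in the literature.

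**Dependence among powers.** Reznick (2001, Theorem 1) shows that the $k$-th powers of $N$ pairwise non-proportional polynomials are linearly dependent for at most $\binom{N-1}2$ exponents. His Wronskian argument has antecedents in Newman and Slater (1979), and such relations also occur in web geometry (Marín et al., 2006). Lemma 9 adapts his argument, and Theorem 3b is its consequence.

The linear counts $2r-1$ and $r+1$ need a different method, because counting equations can mislead. For instance (Reznick, 2001, Example 5), the equations

$$w_1+w_2=1,\qquad 2w_3^2-w_1^2-w_2^2=1,\qquad 2w_3^4-w_1^4-w_2^4=1$$

have a whole curve of positive solutions. Proposition 10 shows that this can happen only for a null set of exponents. Its trace argument is the classical one for radicals (see Mordell, 1953).

The use of random measurements for identification goes back at least to Sontag (2002), whose dimension count we borrow for (R2). His theorem concerns finitely many parameters and does not cover (2).

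## 4 Examples

We use Descartes's rule for exponential sums (Pólya and Szegő, 1976, Part V). If $y_1<\dots<y_N$ and $\epsilon\ne0$, the function $k\mapsto\sum_i\epsilon_ie^{ky_i}$ has no more real zeros than the sequence ε has sign changes. The examples are written before the normalisation A1d.

**Model 1: sources of the same type.** Let $\nu_j=\lambda_j\nu$ and $\xi_1<\dots<\xi_r$ on $A$. Here ν may be the binomial or the nearly stable measure of Schmisser's simulations. By Descartes's rule, (R2) holds for every set of at least $r$ orders, and so A3b holds.

For $r=2$, (R1) follows from A3a. The moments $M_4,M_6,M_8,M_{10}$ then identify every such model satisfying A3a, by Theorem 3b.

For any $r$, take $\xi_j(x)=e^{jx}$ on $A=[1,2]$. Condition (R1) holds for all orders. By Proposition 2c, no set of $r$ orders identifies this model, whereas almost every set of $r+1$ orders does.

**Model 2: crossing sources.** Let $\nu_1=\nu_2$, and let $\xi_1-\xi_2$ change sign in $A$. The coefficients $\min(\xi_1,\xi_2)$ and $\max(\xi_1,\xi_2)$ give the same generator, and neither is proportional to $\xi_1$ or $\xi_2$. Hence A3b cannot simply be dropped from Theorem 4.

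**Model 3: stable sources.** Two standard symmetric β-stable sources act as one, with coefficient $(\xi_1^\beta+\xi_2^\beta)^{1/\beta}$. They violate A1c. Once their jumps are truncated at size 1, they fall under Model 1 if $\xi_1<\xi_2$ on $A$.

## 5 Proofs

### 5.1 Proof of Lemma 1

Put $Y_s=X_s-x$. Kunita's inequality (Applebaum, 2009, Theorem 4.4.23) and Gronwall's lemma give $\mathbb E_x|Y_s|^p\lesssim s$ for $p\ge2$ and $s\le1$, uniformly in $x\in A$.

Let $f(y)=|y|^k$. We have

$$|f(y+w)-f(y)-wf'(y)-f(w)|=w^2\Big|\int_0^1(1-t)\big(f''(y+tw)-f''(tw)\big)dt\Big|\lesssim w^2|y|(|y|+|w|)^{k-3}.$$

Apply Itô's formula to $f(Y_s)$, and use this bound with $w=\xi_j(X_s)z$. Since $b$ and σ grow at most linearly and $M_k$ is Lipschitz, the drift of $f(Y_s)$ differs from $M_k(x)$ by $O(|Y_s|+|Y_s|^k)$. This error has expectation $O(\sqrt s)$. The local martingale terms are martingales, because all moments are finite. Integrating over $[0,\Delta]$ gives the result. ∎

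### 5.2 Proof of Proposition 2

**a.** Take a decomposition, and repeat $\eta_1$ if $s<r$. For every $i$, the span condition in (S1) holds. Hence every interval $J\subset A_0$ contains an interval on which some $\eta_l/\xi_i$ is constant. Apply this to $i=1,\dots,r$ on nested intervals. By A3a, different indices $i$ give different indices $l$. So $s=r$, and the claim follows.

**b.** After relabelling and rescaling, part a gives $\eta=\xi$ on a subinterval of $A_0$. By (R1), $c_{k,j}=I_{k,j}$.

The map $\Psi(y)=(\sum_jI_{k,j}e^{ky_j})_{k\in\mathscr K}$ has Jacobian $G(x)$ at $y=\ln\xi(x)$. By (R2), it is injective near this point. Since $\Psi(\ln\eta)=\Psi(\ln\xi)$, the non-empty closed set $\{\eta=\xi\}$ is open in $A$. It is therefore equal to $A$.

**c.** Replace $\nu_1$ by $(1+\varepsilon)\nu_1$, and let $\Psi_\varepsilon$ be the corresponding map. The matrix $G(x)$ is invertible on the compact set $A$. By the implicit function theorem, for small $\varepsilon>0$ the equation $\Psi_\varepsilon(\ln\eta)=M$ has a Lipschitz solution η on $A$, which tends uniformly to ξ as $\varepsilon\to0$. Extending η by constants and normalising, we get a model with the same moments on $A$.

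Suppose that every $\eta_j$ is proportional to some $\xi_i$. For small ε, A3a forces $\eta_j=\lambda_j\xi_j$. Then (R1) gives $(1+\varepsilon)\lambda_1^k=1$ for all $k\in\mathscr K$. This is impossible for two different orders. ∎

### 5.3 Proof of Theorem 3

The first lemma allows us to replace continuous functions by analytic ones.

**Lemma 8.** *Let $Z$ be the common zero set of finitely many real-analytic functions on $\mathbb R^d$. Let $(\ell_i)$ and $(g_l)$ be finite families of affine functions. The following are equivalent.*

(i) *There is a continuous path in $Z$ along which every $\ell_i$ is nowhere constant, and which meets a point where no $g_l$ vanishes.*

(ii) *Some $z\in Z$ at which no $g_l$ vanishes lies in the closure of $E_z=\{z'\in Z:\ \ell_i(z')\ne\ell_i(z)\text{ for all }i\}$.*

(iii) *There is a real-analytic path as in (i).*

*Proof.* Assume (i), and let $z$ be a point of the path where no $g_l$ vanishes. For each $i$, the times at which $\ell_i$ equals $\ell_i(z)$ form a closed set with empty interior. The union of these sets also has empty interior, which gives (ii).

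Assume (ii). The set $E_z$ is semianalytic. The curve selection lemma (Łojasiewicz, 1965) provides a real-analytic map γ on some $(-\varepsilon,\varepsilon)$, with $\gamma(0)=z$ and $\gamma((0,\varepsilon))\subset E_z$. By analyticity, γ stays in $Z$ and every $\ell_i\circ\gamma$ is nowhere constant. This gives (iii), which implies (i). ∎

**Lemma 9.** *Let $y_1,\dots,y_p$ be continuous functions on an interval, with nowhere constant differences. Let $U\subset\{1,\dots,p\}$, and let $u_j$, $j\in U$, be continuous and nowhere constant. The $N=p+|U|$ functions*

$$e^{ky_j}\ (j\le p),\qquad u_je^{ky_j}\ (j\in U)$$

*are linearly dependent for at most $\binom{N-1}2$ values of $k>0$.*

*Proof.* Take finitely many such values of $k$, with one non-trivial relation for each. By Lemma 8, we may assume that the $y_j$ and $u_j$ are analytic and satisfy the same relations.

Choose a point, say $0$, at which the numbers $\lambda_j=y_j'(0)$ are distinct and $u_j'(0)\neq0$ for $j\in U$. Subtracting constants changes no span, so we may assume $y_j(0)=u_j(0)=0$.

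The Wronskian of the $N$ functions at $0$ is a polynomial $w(k)$. In row $i=0,\dots,N-1$, the entries of the two kinds are

$$(k\lambda_j)^i+O(k^{i-1})\qquad\text{and}\qquad i\,u_j'(0)(k\lambda_j)^{i-1}+O(k^{i-2}).$$

So $w$ has degree $\binom N2-|U|$: its leading coefficient is $\prod_{j\in U}u_j'(0)$ times a confluent Vandermonde determinant, and is not zero. At $k=0$ the first $p$ columns coincide, so $k^{p-1}$ divides $w$. Hence $w$ has at most $\binom N2-(N-1)=\binom{N-1}2$ non-zero roots. ∎

We now come to the main step. Call $(k_1,\dots,k_d)\in(0,\infty)^d$ *exceptional* if there are an integer $1\le s\le d$, real affine functions $g_l,f_{l,j}$ on $\mathbb R^{d-s}$, and a continuous path $(y,u)$ in $\mathbb R^s\times\mathbb R^{d-s}$ such that:

- every $y_j$ is nowhere constant;
- at some point of the path, no $g_l(u)$ vanishes;
- along the path,

$$g_l(u)=\sum_{j=1}^sf_{l,j}(u)\,e^{k_ly_j},\qquad l=1,\dots,d. \tag{3}$$

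Let $\mathscr E_d$ be the set of exceptional tuples.

**Proposition 10.** *The closure of $\mathscr E_d$ has Lebesgue measure zero. Moreover, some tuples of distinct even integers, all at least 4, are not exceptional.*

*Proof.*

**A dense set of rational tuples.** Put $Q_0=R_0=1$. Choose successively $k_l=p_l/q_l$, where $q_l$ is a prime not dividing $p_l$ and

$$q_l>\max(Q_{l-1},R_{l-1}),\qquad Q_l=q_1\cdots q_l,\qquad R_l=\prod_{i\le l}(1+k_iQ_l).$$

Each $q_l$ may be arbitrarily large, so these tuples are dense in $(0,\infty)^d$. We show that they are not exceptional.

Suppose that one of them is. By Lemma 8, the path can be taken analytic. For $0\le l\le d$, consider the algebraic set

$$Z_l=\Big\{(w,u)\in\mathbb C^s\times\mathbb C^{d-s}:\ g_i(u)=\sum_jf_{i,j}(u)\,w_j^{k_iQ_l}\ \text{ for } i\le l\Big\}.$$

The exponents $k_iQ_l$ are integers. By Bézout's inequality (Heintz, 1983), every irreducible component of $Z_l$ has degree at most $R_l$.

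The path $\gamma_l=(e^{y/Q_l},u)$ lies in $Z_l$. Since it is analytic, the polynomials vanishing on it form a prime ideal, so it lies in an irreducible component. We claim that

$$\text{every component of }Z_l\text{ containing }\gamma_l\text{ has dimension at most }d-l. \tag{4}$$

For $l=d$, this contradicts the fact that $y_1$ is not constant.

**Proof of (4).** The case $l=0$ is trivial. Assume (4) for $l-1$. Let $V'$ be a component of $Z_l$ containing $\gamma_l$, and write $q=q_l$.

The finite map $(w,u)\mapsto(w_1^q,\dots,w_s^q,u)$ sends $Z_l$ into $Z_{l-1}$ and $\gamma_l$ to $\gamma_{l-1}$. The image of $V'$ is closed, irreducible and of the same dimension as $V'$. It lies in a component $V$ of $Z_{l-1}$, and $V$ contains $\gamma_{l-1}$. Thus $\dim V'\le\dim V\le d-l+1$.

Suppose that $\dim V'=d-l+1$. Then $V'$ maps onto $V$. The function fields $F=\mathbb C(V)$ and $F'=\mathbb C(V')$ satisfy

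$$F'=F(w_1,\dots,w_s),\qquad z_j:=w_j^q\in F,$$

and the coordinates $u$ belong to $F$. In particular, $F'/F$ is a finite Galois extension.

We show that $w_j\notin F$. The coordinate $z_j$ is not constant on $V$, because it is not constant along $\gamma_{l-1}$. Complete it with other coordinates into a transcendence basis of $F$, and let $F_0$ be the field generated over $\mathbb C$ by this basis. A generic fibre of the corresponding projection has $[F:F_0]$ points, and is the intersection of $V$ with an affine subspace. Hence

$$[F:F_0]\le\deg V\le R_{l-1}<q .$$

By Eisenstein's criterion, $t^q-z_j$ is irreducible over $F_0$. So $w_j$ has degree $q$ over $F_0$, and cannot lie in $F$.

Some automorphism of $F'/F$ therefore multiplies $w_j$ by a primitive $q$-th root of unity. The integer $P=k_lQ_l=p_lQ_{l-1}$ is prime to $q$. It follows that

$$\operatorname{Tr}_{F'/F}(w_j^P)=0\qquad\text{for every }j.$$

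Take the trace of the identity $g_l(u)=\sum_jf_{l,j}(u)w_j^P$, which holds in $F'$. We get $g_l(u)=0$ on $V$, hence along the whole path. This contradicts the definition of an exceptional tuple, and (4) is proved.

**Almost every tuple.** By Lemma 8(ii), the set $\mathscr E_d$ is defined by a first-order formula in $(\mathbb R,+,\cdot,<,\exp)$. Indeed, the quantifiers range only over real numbers, points of $\mathbb R^d$ and the finitely many coefficients of $g_l$ and $f_{l,j}$. This structure is o-minimal (Wilkie, 1996).

In an o-minimal structure, a definable subset of $\mathbb R^d$ with empty interior has dimension less than $d$. Its closure has the same dimension, and is a finite union of cells of dimension less than $d$ (van den Dries, 1998, Chapters 3 and 4). Such cells have measure zero. We have just shown that $\mathscr E_d$ has empty interior, so its closure is null.

Finally, replacing $y$ by $y/c$ shows that $\mathscr E_d$ is invariant under multiplication by $c>0$. A suitable multiple of one of the rational tuples above consists of distinct even integers, all at least 4. ∎

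**Proof of part a.** Let $\mathscr K$ have $2r-1$ elements.

Suppose that (S1) occurs, and divide its relations by $\xi_i^k$. We obtain a system (3) with $s=d=2r-1$ and $g_l=1$. Its unknowns $y$ are the functions $\ln(\xi_j/\xi_i)$, $j\ne i$, and $\ln(\eta_l/\xi_i)$.

Suppose that (S2) occurs. The same division gives, with constants $a_{k,j}$ and $a'_{k,j}$,

$$u_i-a_{k,i}=\sum_{j\ne i}(a_{k,j}+a'_{k,j}u_j)\,e^{ky_j},\qquad y_j=\ln(\xi_j/\xi_i). \tag{5}$$

This is a system (3) with $s=r-1$ and $d=2r-1$. Each left-hand side vanishes only on a closed set with empty interior, so at some point none of them vanishes.

In both cases the tuple of orders belongs to $\mathscr E_{2r-1}$. Proposition 10 concludes.

**Proof of part b.** Suppose that (S1) occurs. After shrinking $J$, the ratio of any two of the functions $\xi_j,\eta_l$ is either constant or nowhere constant. Keep one function in each class of proportional functions. The function $\xi_i$ is alone in its class, so the $k$-th powers of the representatives are dependent for every $k\in\mathscr K$.

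Suppose that (S2) occurs. Shrink $J$ so that each $u_j$ is either constant or nowhere constant, and let $U$ index the latter. Then $i\in U$, and the functions of Lemma 9, with $y_j=\ln\xi_j$, are dependent for every $k\in\mathscr K$.

In both cases $N\le2r$, so Lemma 9 gives $|\mathscr K|\le\binom{2r-1}2=2r^2-3r+1$.

**Proof of part c.** We may enlarge $\mathscr K$ to $2r-2$ elements. Fix $y_1^0<\dots<y_{2r}^0$ and put

$$\mathscr V=\Big\{\epsilon\in\mathbb R^{2r}:\ \sum_i\epsilon_ie^{ky_i^0}=0\text{ for all }k\in\mathscr K\Big\}.$$

By Descartes's rule, a non-zero element of $\mathscr V$ has at most one zero entry. Hence $\dim\mathscr V=2$.

Choose a basis $\epsilon,\epsilon'$ of $\mathscr V$ with $\sum_i\epsilon_i=0$. The exponential sum of ε also vanishes at $k=0$, so the signs of ε strictly alternate. The numbers $v_i=\epsilon_i'/\epsilon_i$ are distinct, for otherwise some $\epsilon'-v_i\epsilon$ would have two zero entries.

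At $y^0$, the map $y\mapsto(\sum_i\epsilon_ie^{ky_i})_{k\in\mathscr K}$ vanishes. Its Jacobian has rank $2r-2$ and has $v$ in its kernel. So its zero set contains an analytic arc $y(t)$ with $y(0)=y^0$ and $y'(0)=v$. Put $t=\delta\arctan x$, with δ so small that the $y_i(t)$ remain ordered and keep distinct derivatives.

Let ν give mass $1/2$ to each of $\pm1$. The two models are

$$\xi_j=e^{y_{2j-1}(t)},\quad\nu_j=|\epsilon_{2j-1}|\,\nu\qquad\text{and}\qquad\xi'_j=e^{y_{2j}(t)},\quad\nu'_j=|\epsilon_{2j}|\,\nu .$$

They have the same $M_k$ for $k\in\mathscr K$, and all ratios of two different coefficients are strictly monotone. In each model the $\mu_{j,x}$ are point masses at distinct points, so A3 holds. Rescaling gives A1d. ∎

### 5.4 Proof of Theorem 4

**Separation.** It suffices to treat $r+1$ orders. If (S1) or (S2) occurs on an interval, it occurs on every subinterval. So fix an interval $J\subset A_0$ with rational endpoints, an index $i$, and one of the two situations. Let $\mathscr B\subset[4,\infty)^{r+1}$ be the set of tuples for which this situation occurs with this $J$ and this $i$. There are countably many such sets, and we show that each is null.

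Take any $r-1$ elements of $\mathscr B$. Each comes with $r+1$ equations and its own $r$ auxiliary functions, η or $u$. The point is that they all share the $r-1$ functions $\ln(\xi_j/\xi_i)$. Together they form one system of

$$(r-1)(r+1)=r^2-1\ \text{ equations in }\ (r-1)+r(r-1)=r^2-1\ \text{ unknowns}.$$

As in the proof of Theorem 3a, this system has the form (3), with zero coefficients for the unknowns absent from an equation. For (S1), all the unknowns are of type $y$ and $g_l=1$. For (S2), $s=r-1$ and the equations are those of (5); their left-hand sides again vanish only on closed sets with empty interior.

Hence $\mathscr B^{\,r-1}\subset\mathscr E_{r^2-1}$. Taking closures and using Proposition 10, we see that $\overline{\mathscr B}^{\,r-1}$ is null. By Fubini's theorem, $\overline{\mathscr B}$ is null.

**Condition (R1).** By Lemma 9, each subinterval of $A_0$ with rational endpoints excludes finitely many orders. So (R1) excludes only countably many orders.

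**Condition (R2).** For $k>2$ and $y,v\in\mathbb R^r$, put

$$H(k,y,v)=\sum_jv_jI_{k,j}e^{ky_j}.$$

This function is real-analytic. For $x\in A$ and $v\ne0$, the function $H(\cdot,\ln\xi(x),v)$ is the Mellin transform of $\sum_jv_j\mu_{j,x}$. It is holomorphic on $\{\operatorname{Re}k>2\}$. By A3b and Fourier uniqueness on the line $\operatorname{Re}k=4$, it is not identically zero. Each of its real zeros is therefore a simple zero of some derivative $\partial_k^aH$, $a\ge0$.

By the implicit function theorem, the sets $\{\partial_k^aH=0\ne\partial_k^{a+1}H\}$ are covered by countably many graphs $k=h(y,v)$ of Lipschitz functions.

If (R2) fails for $(k_1,\dots,k_p)$, there are $x\in A$ and a unit vector $v$ such that $H(k_l,\ln\xi(x),v)=0$ for all $l$. The tuple then equals

$$\big(h_1(\ln\xi(x),v),\dots,h_p(\ln\xi(x),v)\big)$$

for one of countably many choices of $h_1,\dots,h_p$. Since ξ is Lipschitz, these tuples form countably many Lipschitz images of subsets of $A\times\mathbb S^{r-1}$, which has dimension $r$. For $p\ge r+1$, they form a null set. With Proposition 2b, this proves part a.

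**Sets of $r$ orders.** Fix $x_0$ in the interior of $A_0$. We have just seen that the $r$ functions $k\mapsto I_{k,j}\xi_j^k(x_0)$ are linearly independent. So $\det G(x_0)$ is an analytic function of the $r$ orders which is not identically zero. For almost every set of $r$ orders, it does not vanish and (R1) holds. Then (R2) holds near $x_0$, and Proposition 2c applies there. ∎

### 5.5 Proof of Proposition 5

Suppose that the claim is false. Then there are $\vartheta_n\to\vartheta_0$ and $\vartheta_n'$ in $\Theta_r$ such that

$$\|\Phi(\vartheta_n')-\Phi(\vartheta_n)\|<\operatorname{dist}(\vartheta_n,\vartheta_n')/n .$$

The distance is bounded on $\Theta_r$, so $\Phi(\vartheta'_n)\to M$. By compactness and Proposition 2b, we may pass to a subsequence and relabel so that $\vartheta_n'\to\vartheta_0$ uniformly.

Write $\vartheta_n'-\vartheta_n=\varepsilon_n(u_n,e_n)$, with $\|u_n\|^2+|e_n|^2=1$. Then $\varepsilon_n\ge\operatorname{dist}(\vartheta_n,\vartheta'_n)>0$. Put

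$$\mathscr L(u,e)(x)=G(x)u(x)+\Big(\sum_je_{k,j}\xi_j^k(x)\Big)_{k\in\mathscr K}.$$

By the mean value theorem, uniformly in $x\in A$,

$$\varepsilon_n^{-1}\big(\Phi(\vartheta_n')-\Phi(\vartheta_n)\big)(x)=\mathscr L(u_n,e_n)(x)+o(1)\big(|u_n(x)|+|e_n|\big).$$

Hence $\|\mathscr L(u_n,e_n)\|\to0$.

Along a subsequence, $e_n\to e$. By (R2), $G$ has a continuous left inverse on $A$. So $u_n$ converges in $L^2(A)$ to a *continuous* function $u$, and

$$\mathscr L(u,e)=0,\qquad\int_Au=0,\qquad\|u\|^2+|e|^2=1 .$$

The identity $\mathscr L(u,e)=0$ gives the span condition of (S2) for every $i$. Since $\mathscr K$ is separating, every subinterval of $A_0$ contains an interval on which $u_i$ is constant. Using nested intervals, we find one on which $u$ equals a constant vector $v$.

By (R1), $e_{k,j}=-kI_{k,j}v_j$. The identity becomes $G(x)(u(x)-v)=0$ on $A$, so $u=v$ on $A$ by (R2). As $u$ has zero integral, $v=0$ and then $e=0$. This contradicts $\|u\|^2+|e|^2=1$. ∎

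### 5.6 Proof of Proposition 6

For $p=1,2$, put

$$\langle f,g\rangle_{(p)}=\frac2n\sum_{i\in\mathscr I_p}f_ig_i\mathbf 1_A(X_{i\Delta}),$$

where a function $t$ stands for the sequence $t(X_{i\Delta})$. Let $\Omega_n$ be the event on which

$$\tfrac12\pi_0\|t\|^2\le\|t\|_{(p)}^2\le2\pi_1\|t\|^2\qquad\text{for all }t\in S_{m_n},\ p=1,2 .$$

**Bound of $\mathbb P(\Omega_n^c)$.** Take an orthonormal basis of $S_{m_n}$ whose elements are each supported by one cell. The two empirical Gram matrices are block diagonal, with blocks of size $\rho+1$. Their expectations have spectrum in $[\pi_0,\pi_1]$. So $\Omega_n$ holds if each of their $O(T^{1/3})$ non-trivial entries is within $\pi_0/(2\rho+2)$ of its mean. Each entry is an average of variables $g(X_{i\Delta})$, with $\|g\|_\infty\lesssim T^{1/3}$.

We use the following consequence of Rio (2017, Theorem 2.2). If $Z_1,Z_2,\dots$ are centred, bounded by 1, and have strong mixing coefficients at most $Ce^{-cl}$, then $\mathbb E(Z_1+\dots+Z_N)^8\le C'N^4$, where $C'$ depends only on $C$ and $c$.

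Split $\mathscr I_p$ into arithmetic progressions with step $\lceil1/\Delta\rceil$. Each has length of order $T$, and its sampling times are at least one unit apart. By Minkowski's inequality, the eighth centred moment of each entry is $O\big((T^{1/3}/T^{1/2})^8\big)=O(T^{-4/3})$. Markov's inequality and a union bound give $\mathbb P(\Omega_n^c)\lesssim1/T$.

**Risk for fixed $m$.** Fix $k\in\mathscr K$. Let $(\mathscr F_t)$ be the filtration generated by $X_0$ and the driving processes. Write

$$\Delta^{-1}|X_{(i+1)\Delta}-X_{i\Delta}|^k=M_k(X_{i\Delta})+E_i+F_i,$$

where $E_i$ is $\mathscr F_{i\Delta}$-measurable and $\mathbb E(F_i|\mathscr F_{i\Delta})=0$. Lemma 1, applied with $k$ and $2k$, shows that on $\{X_{i\Delta}\in A\}$,

$$|E_i|\lesssim\sqrt\Delta,\qquad\mathbb E(F_i^2|\mathscr F_{i\Delta})\lesssim1/\Delta .$$

By orthogonality of martingale increments,

$$\mathbb E\langle F,t\rangle_{(p)}^2\lesssim T^{-1}\,\mathbb E\|t\|_{(p)}^2 . \tag{6}$$

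This holds if $t$ is bounded and deterministic. It also holds if $p=2$ and $t$ is bounded and $\mathscr F_{T/2}$-measurable.

Let $(\psi_\lambda)$ be an orthonormal basis of $S_m$. The function $\hat M_{k,m}-\Pi_mM_k$ is the empirical projection on $S_m$ of $(M_k-\Pi_mM_k)+E+F$. So, on $\Omega_n$,

$$\|\hat M_{k,m}-\Pi_mM_k\|^2\lesssim\|M_k-\Pi_mM_k\|_{(1)}^2+\Delta+\sum_\lambda\langle F,\psi_\lambda\rangle_{(1)}^2 .$$

For deterministic $t$ we have $\mathbb E\|t\|^2_{(p)}\le\pi_1\|t\|^2$. With (6), this gives

$$\mathbb E\big(\|\hat M_{k,m}-\Pi_mM_k\|^2\mathbf 1_{\Omega_n}\big)\lesssim\|M_k-\Pi_mM_k\|^2+\Delta+D_m/T. \tag{7}$$

**Selection.** Put $g=\hat M_k-\hat M_{k,m}$. For $m'\le m_n$, let $t_{m'}$ be $\hat M_{k,m'}-\hat M_{k,m}$ divided by its $L^2(A)$ norm, or zero if this difference vanishes. The inequality $\gamma_{k,2}(\hat M_k)\le\gamma_{k,2}(\hat M_{k,m})$ reads

$$\|g\|_{(2)}^2\le2\langle M_k-\hat M_{k,m}+E+F,\,g\rangle_{(2)} .$$

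Hence, on $\Omega_n$,

$$\|g\|^2\lesssim\|M_k-\Pi_mM_k\|_{(2)}^2+\|\hat M_{k,m}-\Pi_mM_k\|^2+\Delta+\sum_{m'\le m_n}\langle F,t_{m'}\rangle_{(2)}^2 .$$

Each $t_{m'}$ is $\mathscr F_{T/2}$-measurable, and $\|t_{m'}\|_\infty^2\lesssim T^{1/3}$. Therefore

$$\mathbb E\|t_{m'}\|_{(2)}^2\lesssim1+T^{1/3}\,\mathbb P(\Omega_n^c)\lesssim1 .$$

By (6), the sum over $m'$ has expectation $O(\ln T/T)$. Combine this with (7), minimise over $m$, and sum over $k$. ∎

### 5.7 Proof of Theorem 7

By the definition of $\hat\vartheta_r$, we have $\|\Phi(\hat\vartheta_r)-M\|\le2\|\hat M-M\|$. Proposition 5 then gives

$$\operatorname{dist}(\hat\vartheta_r,\vartheta_0)\lesssim\|\hat M-M\| .$$

We apply Proposition 6 on $\Omega_n$. On $\Omega_n^c$, we use that the distance is bounded and that $\mathbb P(\Omega_n^c)\lesssim1/T$. This proves the risk bound.

If the $\xi_j$ are α-Hölder, so are the $M_k$, and $\|M_k-\Pi_mM_k\|\lesssim D_m^{-\alpha}$. Since $\alpha\ge1$, we may take $2^m$ of order $T^{1/(2\alpha+1)}$. This gives the stated rate.

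It remains to study $\hat r$. The $M_k$ are Lipschitz, so $\mathscr R_n\lesssim T^{-2/3}+\Delta\le\delta_n^2$. By Proposition 6 and Markov's inequality,

$$\mathbb P\big(\|\hat M-M\|^2>\delta_n\big)\lesssim\delta_n .$$

Outside this event, $s=r$ satisfies the condition defining $\hat r$. For $s<r$, Proposition 2a shows that the compact set $\Phi(\Theta_s)$ does not contain $M$, so it lies at a positive distance from $M$. As $\delta_n\to0$, no $s<r$ satisfies the condition when $n$ is large. Thus $\hat r=r$ outside this event. ∎

## References

D. Applebaum. *Lévy Processes and Stochastic Calculus*. Cambridge University Press, second edition, 2009.

B. Aragam and R. Yang. Uniform consistency in nonparametric mixture models. *Ann. Statist.*, 51, 2023. arXiv:2108.14003.

F. M. Bandi and T. H. Nguyen. On the functional estimation of jump-diffusion models. *J. Econometrics*, 116:293–328, 2003.

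F. Comte, V. Genon-Catalot, and Y. Rozenholc. Penalized nonparametric mean square estimation of the coefficients of diffusion processes. *Bernoulli*, 13:514–543, 2007.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.*, 24:239–277, 1983.

M. Johannes. The statistical and economic role of jumps in continuous-time interest rate models. *J. Finance*, 59:227–260, 2004.

Y. Kitamura and L. Laage. Nonparametric analysis of finite mixtures. arXiv:1811.02727, 2018.

S. Łojasiewicz. *Ensembles semi-analytiques*. IHÉS lecture notes, 1965.

C. Mancini and R. Renò. Threshold estimation of Markov models with jumps and interest rate modeling. *J. Econometrics*, 160:77–92, 2011.

D. Marín, J. V. Pereira, and L. Pirio. On planar webs with infinitesimal automorphisms. In *Inspired by S. S. Chern*. World Scientific, 2006.

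H. Masuda. Ergodicity and exponential β-mixing bounds for multidimensional diffusions with jumps. *Stochastic Process. Appl.*, 117:35–56, 2007.

L. J. Mordell. On the linear independence of algebraic numbers. *Pacific J. Math.*, 3:625–630, 1953.

D. J. Newman and M. Slater. Waring's problem for the ring of polynomials. *J. Number Theory*, 11:477–487, 1979.

J. Y. Park and B. Wang. Nonparametric estimation of jump diffusion models. *J. Econometrics*, 222:688–715, 2021.

G. Pólya and G. Szegő. *Problems and Theorems in Analysis II*. Springer, 1976.

B. Reznick. Patterns of dependence among powers of polynomials. arXiv:math/0106060, 2001.

E. Rio. *Asymptotic Theory of Weakly Dependent Random Processes*. Springer, 2017.

É. Schmisser. Non parametric estimation of the diffusion coefficients of a diffusion with jumps. *Stochastic Process. Appl.*, 129:5364–5405, 2019.

É. Schmisser. Non parametric estimation of the jump coefficient of a diffusion with jumps. Preprint.

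E. D. Sontag. For differential equations with r parameters, 2r+1 experiments are enough for identification. *J. Nonlinear Sci.*, 12:553–583, 2002.

A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9:1051–1094, 1996.
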